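# When Do Generalized Estimating Equations Have a Root? Sharp Growth Conditions in Logistic Additive Partial Linear Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how many covariates spline-based generalized estimating equations can accommodate. There are $n$ clusters of fixed size, $p$ linear covariates, and $K\to\infty$ basis functions for each additive component of smoothness $d>1/2$. The design is fixed and well conditioned, with covariate vectors of length $O(\sqrt p)$. Given bounded fourth moments and a link that is regular near the true predictors, we show that a root with the usual convergence rate exists if $(K+p)^3/n^2\to0$ and $p/K^{2d}\to0$. Earlier theory required $(K+p)^2/n\to0$. For the logit link, with $K=o(n^{2/3})$ and $p=o(n)$, both of our conditions are necessary in the worst case. If either ratio stays away from zero, there is a correctly specified model in which, with probability tending to one, the equations have no root anywhere in the parameter space. This holds for any given working correlation other than independence, and the working correlation may be the true one. Separation is not the cause, since the working independence equations have a unique root as long as $(K+p)\log n=o(n)$.

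*Key words and phrases:* Clustered binary data, diverging dimension, existence of roots, GEE, incidental parameters, polynomial splines.

## 1. Introduction

Repeated measurements on one subject are usually correlated, and the generalized estimating equations (GEE) of Liang and Zeger (1986) are the standard way to exploit this in a marginal regression model. Their appeal is that, with a fixed number of covariates, the working correlation affects efficiency but not consistency. For a nonlinear link, however, the equations are in general not the gradient of any function, so even the existence of the estimator has to be proved. Xie and Yang (2003) and Balan and Schiopu-Kratina (2005) did so in fixed dimension.

Wang (2011) let the number $p$ of covariates grow with the number $n$ of clusters, and obtained a consistent root when $p^2/n\to0$. Lian, Liang and Wang (2014), henceforth LLW, extended this to generalized additive partial linear models (GAPLM). With $K$ spline basis functions for each component of smoothness $d$, their Theorem 3.1 requires
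$$p^2/n\to0,\qquad K^2/n\to0,\qquad p/K^{2d}\to0. \tag{1.1}$$
Related spline methods for clustered GAPLM were studied by Ma (2012), Cheng, Zhou and Huang (2014) and Wang et al. (2014). To our knowledge, (1.1) has not been weakened under the design conditions of LLW, and no part of it has been shown to be necessary.

We show that the first two conditions in (1.1) can be relaxed to $p^3/n^2\to0$ and $K^3/n^2\to0$ when the responses have bounded fourth moments. Our main result is that, for binary responses with $K=o(n^{2/3})$ and $p=o(n)$, the conditions on $p$ can be relaxed no further. If $p^3/n^2$ or $p/K^{2d}$ stays away from zero, we construct a model satisfying the same design conditions in which the GEE has no solution, consistent or otherwise. All success probabilities in this model are as close to $1/2$ as desired. A single design defeats every working correlation in a prescribed compact set that excludes the identity.

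The exponent $2/3$ has appeared before in sufficient conditions of a different kind. Up to logarithms, it governs the expansions of linear-model M-estimators in Portnoy (1985) and Mammen (1989). It also governs those of Z-estimators in Lin et al. (2024), who assume light tails in every direction and take consistency as a hypothesis or derive it from concavity. Our existence proof is a fixed point argument, as in Portnoy (1984) and Wang (2011). In the spirit of Mammen (1989), we center it at the linear approximation of the estimator.

Several ways for estimating equations to fail are already known. These include separation (Albert and Anderson (1984); see Afiaz and Rahman (2026) for GEE), an ill-defined correlation parameter (Crowder (1995)), and multiple roots (Small, Wang and Yang (2000); Domínguez and Lobato (2004)). Our mechanism is different. The bulk of the data gives one contrast a small bias. This is either the incidental parameter bias of stratified $2\times2$ tables (Neyman and Scott (1948); Breslow (1981)), of order $p/n$, or a spline approximation bias of order $K^{-d}$. A covariate of size $O(\sqrt p)$ magnifies the bias to a constant on a small group of clusters. The equation for a coefficient belonging to that group then has no solution.

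Section 2 defines the estimator and Section 3 states the results. Section 4 describes the counterexample, and Section 5 contains a discussion. All proofs are in Section 6.

## 2. Estimation Procedures

The clusters $Y_i=(Y_{i1},\ldots,Y_{im})^T$, $i=1,\ldots,n$, are independent. The covariates $W_{ij}\in[0,1]^q$ and $X_{ij}\in\mathbb R^p$ are nonrandom, and $m$ and $q\ge1$ are fixed. The model is
$$EY_{ij}=\mu(\theta_{0ij}),\qquad \theta_{0ij}=\sum_{l=1}^q\alpha_{0l}(W_{ijl})+X_{ij}^T\beta_0,\qquad \int_0^1\alpha_{0l}=0,$$
with variance function $\sigma^2=\dot\mu$. By the *logistic model* we mean binary responses with $\mu(\theta)=e^\theta/(1+e^\theta)$. The design and the true parameters may change with $n$, and $n$ may run through any infinite set of integers.

We approximate each $\alpha_{0l}$ by a polynomial spline with integral zero and fixed order at least $d$. The spline space has dimension $K\to\infty$, and all its knot intervals have length of order $1/K$. The fitted functions do not depend on the basis, so we take one that is orthonormal in $L^2[0,1]$. Let $B(w)\in\mathbb R^{qK}$ stack the $q$ bases, so that $\|B(w)\|=O(\sqrt K)$ uniformly. Put
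$$D=qK+p,\qquad U_{ij}=(B(W_{ij})^T,X_{ij}^T)^T,\qquad b=(a^T,\beta^T)^T .$$

Let $U_i$ have rows $U_{ij}^T$, and let $U$, $Y$ and $\theta_0$ be obtained by stacking the clusters. Scalar functions act on vectors coordinatewise. With $A_i(b)=\operatorname{diag}\{\dot\mu(U_ib)\}$, define
$$S(b;R)=\sum_{i=1}^nU_i^TA_i^{1/2}(b)R^{-1}A_i^{-1/2}(b)\{Y_i-\mu(U_ib)\}. \tag{2.1}$$
The GEE estimator is a root of $S(\cdot\,;\widehat R)$, where $\widehat R$ is the working correlation matrix. Working independence is the case $\widehat R=I$.

We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, and $C$ for a generic constant.

## 3. Main Theoretical Results

Let $r_n=(D/n+K^{-2d})^{1/2}$ and $\zeta_n=D/n+K^{-d}$. The constants in the following conditions do not depend on $n$.

(C1) $\max_{i,j}\|X_{ij}\|=O(\sqrt p)$.

(C2) For some $d=d_0+d_1>1/2$, with $d_0$ an integer and $0<d_1\le1$, and some $M_0>0$, we have $|\alpha_{0l}^{(d_0)}(w)-\alpha_{0l}^{(d_0)}(w')|\le M_0|w-w'|^{d_1}$.

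(C3) The errors $\varepsilon_i=Y_i-EY_i$ satisfy $\max_iE\|\varepsilon_i\|^4=O(1)$.

(C4) The eigenvalues of $U^TU/n$ are bounded away from zero and infinity.

(C5) The functions $\dot\mu>0$, $1/\dot\mu$, $\ddot\mu$ and $\mu^{(3)}$ are uniformly bounded on the intervals $[\theta_{0ij}-1,\theta_{0ij}+1]$.

(C6) $\|\widehat R^{-1}-\overline R^{-1}\|=O_p(r_n)$ for a fixed positive definite matrix $\overline R$.

**Remark 3.1.** Conditions (C1), (C2), (C4) and (C6) correspond to (A1), (A2), (A4) and (A6) of LLW. Condition (C3) asks for four moments instead of $2+\delta$, and is automatic for binary data. For the logit and log links, (C5) says only that the true predictors are bounded. Condition (A5) of LLW imposes such bounds on a whole ball of radius of order $r_n$. Since some $U_{ij}$ has length of order $\sqrt D$, this forces $D^2=O(n)$ for those links. Thus (A5) has to be weakened before larger dimensions can be considered at all.

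By (C2) and spline approximation (De Boor (2001)), there is a $b_0=(a_0^T,\beta_0^T)^T$ whose splines approximate the $\alpha_{0l}$ uniformly within $O(K^{-d})$. Let $A_{0i}=\operatorname{diag}\{\dot\mu(\theta_{0i})\}$. Let $V$ and $\Omega$ be block diagonal, with blocks $A_{0i}^{1/2}\overline R^{-1}A_{0i}^{-1/2}$ and $A_{0i}^{1/2}\overline R^{-1}A_{0i}^{1/2}$ respectively. Set
$$H=U^T\Omega U,\qquad \delta=H^{-1}U^TV\varepsilon .$$

**Theorem 3.1** (Existence). *Assume (C1)–(C6), $D^3/n^2\to0$ and $p/K^{2d}\to0$. With probability tending to one, $S(\cdot\,;\widehat R)$ has a root $\widehat b$, which can be chosen so that*
$$\|\widehat b-b_0-\delta\|=O_p(\zeta_n).$$
*In particular, $\|\widehat b-b_0\|=O_p(r_n)$.*

The next theorem is our main result. Call a correlation matrix *attainable* if it belongs to a distribution on $\{0,1\}^m$ with all $2^m$ probabilities positive and all means equal to $1/2$. Examples are the AR(1) matrices with parameter in $(-1,1)$ and the exchangeable matrices with parameter in $[0,1)$.

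**Theorem 3.2** (Nonexistence). *Let $m\ge2$, $d>1/2$, $K\to\infty$, $K=o(n^{2/3})$ and $p=o(n)$, and suppose that*
$$\liminf_{n}\Big(\frac{p^3}{n^2}+\frac{p}{K^{2d}}\Big)>0. \tag{3.1}$$
*Fix $\vartheta>0$, an attainable matrix $R_0$, and a compact set $\mathcal R$ of positive definite correlation matrices with $I\notin\mathcal R$. Then there are logistic models satisfying (C1)–(C5), with $\operatorname{corr}(Y_i)=R_0$ and $|\theta_{0ij}|\le\vartheta$ for all $i,j$, such that*
$$P\big\{S(b;R)\ne0\ \text{ for all }b\in\mathbb R^D\text{ and all }R\in\mathcal R^+\big\}\to1 .$$
*Here $\mathcal R^+$ is a fixed open neighborhood of $\mathcal R$ among the symmetric positive definite matrices.*

The conclusion is simultaneous in $R$. It therefore covers every data-dependent choice from $\mathcal R$, and every $\widehat R$ that converges in probability to a point of $\mathcal R$. If $R_0\neq I$, the set $\mathcal R$ may contain $R_0$.

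Applying Theorem 3.2 along a subsequence gives an exact characterization.

**Corollary 3.1.** *Let $m\ge2$, $d>1/2$, $K\to\infty$, $K=o(n^{2/3})$ and $p=o(n)$. For a positive definite correlation matrix $R\ne I$, the following are equivalent.*

*(i) In every sequence of logistic models satisfying (C1)–(C5), $S(\cdot\,;R)$ has a root with probability tending to one.*

*(ii) In every such sequence, it has a root within $O_p(r_n)$ of $b_0$.*

*(iii) $p^3/n^2\to0$ and $p/K^{2d}\to0$.*

The following auxiliary bound shows that the working correlation is responsible for the failure.

**Proposition 3.1.** *In the logistic model, assume (C1)–(C5) and $D\log n=o(n)$. With probability tending to one, $S(\cdot\,;I)$ has a unique root $\widetilde b$, and $\|\widetilde b-b_0\|=O_p(r_n+\sqrt D\zeta_n^2)$.*

Suppose, for instance, that the sum in (3.1) is bounded away from both zero and infinity. Then $\sqrt D\zeta_n=O(1)$. In the example of Theorem 3.2, working independence then attains the rate $r_n$, while the GEE with the true correlation $R_0\in\mathcal R$ has no solution.

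**Remark 3.2.** If $p\asymp K^{2d}$ and $p^2=o(n)$, then $\sqrt Dr_n=O(1)$, so the example also satisfies the original condition (A5) and the first two parts of (1.1). Thus the requirement $p/K^{2d}\to0$ of LLW cannot be relaxed even to $p/K^{2d}=O(1)$. In this case the additive component of the example varies with $n$, within the fixed Hölder class (C2).

**Remark 3.3.** The results also hold without additive components, after deleting every term and condition that involves $K$. For the logistic GEE of Wang (2011) with a working correlation other than independence, and $p=o(n)$, the exact worst-case condition for existence is therefore $p=o(n^{2/3})$.

## 4. A Design Without Roots

In this section $\mu$ is logistic. We decrease $\vartheta$ so that every mean vector in $[\mu(-\vartheta),\mu(\vartheta)]^m$ is compatible with the correlation matrix $R_0$. This is possible because the functions $1$, $y_j$ and $y_jy_k$ $(j<k)$ are linearly independent on $\{0,1\}^m$. Any small change in the first two moments can thus be produced by a small change in the positive probabilities.

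### 4.1. A scalar equation

For $\phi=(\phi_0,\phi_1,\phi_2)\in\mathbb R^3$, $y_1,y_2\in[0,1]$ and $u,t\in\mathbb R$, let
$$\Gamma_1=\phi_1\{y_1-\mu(u)\}-\phi_0\frac{\sigma(u)}{\sigma(u+t)}\{y_2-\mu(u+t)\},$$
$$\Gamma_2=\phi_2\{y_2-\mu(u+t)\}-\phi_0\frac{\sigma(u+t)}{\sigma(u)}\{y_1-\mu(u)\}.$$
Then $\Gamma_1+\Gamma_2=0$ is the GEE for the intercept $u$ of a group of pairs with mean responses $y_1,y_2$, when the within-pair effect $t$ is imposed from outside.

**Lemma 4.1.** *(i) If $\Gamma_1+\Gamma_2=0$, then $|\Gamma_1|=|\Gamma_2|\le2\|\phi\|_\infty$.*

*(ii) Let $\phi=(\rho,1,1)/(1-\rho^2)$ with $0<\rho<1$. Suppose that $t>0$, $y_1>y_2$, $y_1+y_2>1$, and*
$$\rho\cosh(t/2)+\rho(y_1-y_2)\sinh(t/2)=1. \tag{4.1}$$
*Then, throughout some neighborhood of $(\phi,y_1,y_2,t)$, we have $\Gamma_1+\Gamma_2>0$ for every real $u$.*

We call such a group a *trap*. By (i), a small trap whose own equation holds has little influence on the other equations. By (ii), its own equation cannot hold if the other equations put $t$ near a particular value.

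### 4.2. A biased contrast

Fix $c_*>0$ such that the sum in (3.1) eventually exceeds $2c_*$. We treat two sets of sample sizes separately. In *Case A*, $p^3\ge c_*n^2$. In *Case B*, $p^3<c_*n^2$, and hence $p\ge c_*K^{2d}$.

Let $M=\lfloor n/(8p)\rfloor$, and let $T=C_1K$ for a large fixed integer $C_1$. Write $\mathbf c=\mathbf c(R)=R^{-1}\mathbf 1/(\mathbf 1^TR^{-1}\mathbf 1)$. Define a scale $\eta$, a linear function $\psi$ of $\beta$, and a positive continuous function $\nu$ by
$$\begin{array}{llll}
\text{Case A:}&\eta=\sinh(\vartheta)/(4M),&\psi=(\beta_1-\beta_2)/\eta,&\nu(R)=\mathbf c^TR_0\mathbf c;\\[2pt]
\text{Case B:}&\eta=M_0(2\pi T)^{-d}/2,&\psi=\beta_3/\eta,&\nu(R)=1.
\end{array}$$
In both cases,
$$K=o(p),\qquad \eta\to0,\qquad \eta^{-2}=O(p),\qquad \eta^{-1}=O(n^{1/3}). \tag{4.2}$$
We will arrange that any root overestimates $\psi$ by approximately $\nu(R)$.

### 4.3. Choice of the traps

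Let $\rho_-=\min_{\mathcal R}\max_{j\ne k}|R_{jk}|\in(0,1)$ and $\nu_-=\min_{\mathcal R}\nu>0$. Put
$$\Lambda=4\operatorname{arccosh}(1/\rho_-)/\nu_-,\qquad \iota=\min(\nu_-/2,\ \vartheta/\Lambda).$$

Given $R^*\in\mathcal R$, choose $j\ne k$ maximizing $\rho=|R^*_{jk}|$, and let $\chi$ be the sign of $R^*_{jk}$. Choose $\lambda>0$ so that (4.1) holds with
$$t=t^*:=\lambda\{\nu(R^*)-\iota\},\qquad y_1=\mu(\vartheta),\qquad y_2=\mu(\vartheta-\lambda\iota). \tag{4.3}$$
Such a $\lambda$ exists, since the left side of (4.1) increases from $\rho$ to infinity with $\lambda$. Moreover, $\rho\cosh(t^*/2)<1$ gives $\lambda\le\Lambda$, so $y_1>y_2\ge1/2$.

For any positive definite $R$, define $\phi(R)$ by
$$\begin{pmatrix}R_{jj}&R_{jk}\\R_{jk}&R_{kk}\end{pmatrix}^{-1}=\begin{pmatrix}\phi_1&-\chi\phi_0\\-\chi\phi_0&\phi_2\end{pmatrix}. \tag{4.4}$$
Lemma 4.1(ii) applies at $(\phi(R^*),y_1,y_2,t^*)$. Let $\epsilon^*$ be the radius of the resulting neighborhood in the maximum norm. Take an open ball about $R^*$, with closure consisting of positive definite matrices, on which
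$$\|\phi(R)-\phi(R^*)\|_\infty<\epsilon^*,\qquad \lambda|\nu(R)-\nu(R^*)|<\epsilon^*/3. \tag{4.5}$$
Finitely many of these balls, say $L$, cover $\mathcal R$. Their union is $\mathcal R^+$; if both cases occur infinitely often, we intersect the two unions. We use one trap for each ball.

### 4.4. The design

Write $s(w)=B(w)^Ta$. Apart from $\beta_1,\beta_2,\beta_3$, each linear coefficient appears in just one group of clusters. We call these coefficients *local* and denote them by $\gamma$. All members of a cluster share the same $W$. We specify $X$ by giving the linear predictors.

1. **Strata.** There are $G=p-3-(m-1)L$ strata. Of these, $G_1=\lfloor G/2\rfloor$ have type $\ell=1$ and $G_2=G-G_1$ have type $\ell=2$. Stratum $g$ has $W=w_g=(g/p)\mathbf 1$ and consists of two cells of $\ell M$ clusters each. All members of the clusters in cell $\pm$ have predictor
$$s(w_g)+\sqrt p\,\gamma_g\pm\beta_\ell .$$

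2. **Traps.** Each trap has $N=\lfloor\kappa n/p\rfloor$ clusters with $W=0$, where $\kappa\in(0,1)$ is a small constant chosen last. Members $j$ and $k$ have predictors
$$s(0)+\sqrt p\,\gamma\qquad\text{and}\qquad s(0)+\chi(\sqrt p\,\gamma+\lambda\psi).$$
Each of the other $m-2$ positions has predictor $s(0)+\sqrt p\,\gamma'$, with its own local coefficient $\gamma'$.

3. **Spline block.** In the remaining $n_0\ge n/3$ clusters, all members of cluster $i$ have predictor
$$s(W_i)+\beta_3\sin(2\pi TW_i^{(1)}),$$
where $W_i^{(1)}$ is the first coordinate of $W_i$. The points $W_i$ are chosen in Step 1 of the proof. When there are no additive components, only Case A arises, and this predictor is simply $\beta_3$.

The true parameters are
$$\begin{array}{lll}
\text{Case A:}&\alpha_{01}=0,&(\beta_{01},\beta_{02},\beta_{03})=(\vartheta-\iota\eta,\ \vartheta,\ 0);\\[2pt]
\text{Case B:}&\alpha_{01}(w)=\eta\sin(2\pi Tw),&(\beta_{01},\beta_{02},\beta_{03})=(\vartheta,\ \vartheta,\ -\iota\eta).
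\end{array}$$
The other additive components are zero. The true local coefficients are $\gamma_g=-\alpha_{01}(g/p)/\sqrt p$ in the strata, and $\gamma=\vartheta/\sqrt p$, $\gamma'=0$ in the traps.

Thus $\psi$ has true value $-\iota$, and the true predictors in a stratum are $\pm\beta_{0\ell}$. For large $n$ all true predictors lie in $[-\vartheta,\vartheta]$. We draw the clusters independently, with these means and with correlation matrix $R_0$.

## 5. Conclusions and Discussions

In the range of Corollary 3.1, the logistic GEE is guaranteed a root exactly when $\sqrt p\,(p/n+K^{-d})\to0$. This is the largest permitted covariate length times the order of the bias. The first-order random error is of larger norm, but it has a vanishing effect on every fitted predictor and does not determine the threshold.

The obstruction belongs to the equations and not to the model. Suppose $|\theta_{0ij}|\le\vartheta$ with $\vartheta$ known, and maximize the independence log-likelihood over $\{b:\|Ub\|_\infty\le\vartheta+1\}$. On this set it is strongly concave with modulus of order $n$, and its gradient at $b_0$ is $O_p(nr_n)$. The maximizer therefore has error $O_p(r_n)$, including in our example.

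Theorem 3.2 is a worst-case statement about fixed designs, and particular random designs may allow larger $p$. We have proved necessity only for the logit link, and have not treated $K$ of order $n^{2/3}$ or more.

## 6. Proofs

### Preliminary lemmas

We use the following form of Bernstein's inequality (Tropp (2012), Theorem 1.6). Let $Z_i$ be independent centered $k\times k$ matrices with $\|Z_i\|\le L_0$, and suppose that $\|\sum EZ_iZ_i^T\|$ and $\|\sum EZ_i^TZ_i\|$ are at most $v_0$. Then
$$P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2k\exp\Big\{-\frac{t^2/2}{v_0+L_0t/3}\Big\}. \tag{6.1}$$

Write $h=D/n$, $v=U\delta$ and $\omega_i=1+\|\varepsilon_i\|$. Condition (C1) gives $\|U_i\|\le C\sqrt D$, and (C4) gives $\|U\|\le C\sqrt n$. Together with (C5), they give $\|H^{-1}\|\le C/n$.

**Lemma 6.1.** *Assume (C1) and (C3)–(C5). Suppose either that $D^3/n^2\to0$, or that the errors are bounded and $h\log n\to0$. Let $\Xi$ be block diagonal, where the $m\times m$ block $\Xi_i$ is a nonrandom linear function of $\varepsilon_i$ with $\|\Xi_i\|\le C\|\varepsilon_i\|$. Then*
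$$\|\delta\|=O_p(\sqrt h),\qquad \|v\|_\infty=o_p(1),\qquad \sum_i\omega_i\|v_i\|^4=O_p(nh^2), \tag{6.2}$$
$$\Big\|\sum_i\omega_iU_i^TU_i\Big\|=O_p(n),\qquad \|U^T\Xi U\|=o_p(n),\qquad \|U^T\Xi v\|=O_p(D). \tag{6.3}$$

**Proof.** First, $E\|\delta\|^2\le Cn^{-2}\sum_i\|U_i\|^2\le Ch$. Write $v=P\varepsilon$ with $P=UH^{-1}U^TV$. The $m\times m$ blocks of $P$ satisfy
$$\|P_{ik}\|\le Ch,\qquad \sum_k\|P_{ik}\|^2\le Ch .$$

Let $\varepsilon_i^\dagger=\varepsilon_iI(\|\varepsilon_i\|\le\tau)$. In the first case take $\tau=n^{3/10}$. Then $P(\varepsilon^\dagger\ne\varepsilon)\le Cn\tau^{-4}\to0$ and $\|E\varepsilon_i^\dagger\|\le C\tau^{-3}$. In the second case take $\tau$ to be a constant so large that $\varepsilon^\dagger=\varepsilon$. In both cases,
$$\xi_n:=\sqrt{h\log n}+h\tau\log n\to0,\qquad \sqrt D\max_i\|E\varepsilon_i^\dagger\|\to0.$$

Apply (6.1) with $k=1$, $L_0=Ch\tau$ and $v_0=Ch$. A union bound gives $\|P(\varepsilon^\dagger-E\varepsilon^\dagger)\|_\infty=O_p(\xi_n)$. Also, $\|PE\varepsilon^\dagger\|_\infty\le C\sqrt D\max_i\|E\varepsilon_i^\dagger\|\to0$. Hence $\|v\|_\infty=o_p(1)$.

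The vector $v_i^-=v_i-P_{ii}\varepsilon_i$ is independent of $\varepsilon_i$, and $E\|v_i^-\|^4\le C(\sum_k\|P_{ik}\|^2)^2\le Ch^2$. Thus $\sum_i\omega_i\|v_i^-\|^4=O_p(nh^2)$. On the event $\varepsilon^\dagger=\varepsilon$,
$$\sum_i\omega_i\|P_{ii}\varepsilon_i\|^4\le Ch^4(1+\tau)\sum_i\|\varepsilon_i\|^4=o_p(nh^2).$$
This proves (6.2).

Next, let $T_i$ be either $\|\varepsilon_i^\dagger\|I$ or $\Xi_i$ evaluated at $\varepsilon_i^\dagger$. Inequality (6.1), with $L_0=CD\tau$ and $v_0=CDn$, gives
$$\Big\|\sum_iU_i^T(T_i-ET_i)U_i\Big\|=O_p(n\xi_n).$$
For the first choice $\max_i\|ET_i\|$ is bounded, and for the second it tends to zero. The first two claims of (6.3) follow.

Finally, $U^T\Xi v=\sum_{i,k}t_{ik}$ with $t_{ik}=U_i^T\Xi_iP_{ik}\varepsilon_k$. The diagonal part satisfies
$$\Big\|\sum_it_{ii}\Big\|\le C\sqrt n\,h\Big(\sum_i\|\varepsilon_i\|^4\Big)^{1/2}=O_p(D).$$
Two off-diagonal terms are orthogonal in $L^2$ unless they involve the same unordered pair of indices. Therefore
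$$E\Big\|\sum_{i\ne k}t_{ik}\Big\|^2\le CD\sum_{i,k}\|P_{ik}\|^2\le CD^2.\qquad\square$$

**Lemma 6.2.** *Let $\mu$ be logistic. Let $Z$ have $k$ columns and rows of length at most $C_0\sqrt k$. Suppose that the eigenvalues of $Z^TZ/n$ lie in $[1/C_0,C_0]$ and that $\|Zx^\circ\|_\infty\le C_0$. There are constants $c,C>0$, depending only on $C_0$, with the following property. If $\|r\|_\infty\le c$ and $\|f\|\le cn/\sqrt k$, then*
$$Z^T\{\mu(Zx)-\mu(Zx^\circ)\}=Z^Tr+f \tag{6.4}$$
*has a unique solution $x$, and*
$$\|x-x^\circ\|\le C\Big(\frac{\|r\|}{\sqrt n}+\frac{\sqrt k\,\|r\|^2}{n}+\frac{\|f\|}{n}\Big).$$

**Proof.** Let $\Psi(x)$ be the left side of (6.4) minus the right side. Put $w=Z(x-x^\circ)$, $y=\|x-x^\circ\|$ and $Q=\sum_i\min(w_i^2,|w_i|)$. For $|\theta|\le C_0$,
$$w_i\{\mu(\theta+w_i)-\mu(\theta)\}\ge c_1\min(w_i^2,|w_i|).$$
If $\|r\|_\infty\le c_1/2$, then treating $|w_i|\le1$ and $|w_i|>1$ separately gives $r^Tw\le c_1Q/2+\|r\|^2/(2c_1)$. Since $Q\ge\|w\|^2/(1+\|w\|_\infty)$, we obtain
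$$(x-x^\circ)^T\Psi(x)\ge\frac{c_2ny^2}{1+\sqrt k\,y}-C\|r\|^2-\|f\|y .$$

Suppose also that $\|f\|\le c_2n/(4\sqrt k)$. The right side is then positive for large $y$. As $\Psi$ is the gradient of a strictly convex function, it has exactly one zero, and the right side is nonpositive there. If $\sqrt k\,y\le1$, this gives $y\le C(\|r\|/\sqrt n+\|f\|/n)$. Otherwise it gives $c_2ny/(4\sqrt k)\le C\|r\|^2$. $\square$

### Proof of Theorem 3.1

Since $d>1/2$ and $K\to\infty$, the hypotheses imply $\sqrt D\zeta_n\to0$. Let $e=Ub_0-\theta_0$, so that $\|e\|_\infty\le CK^{-d}$. For $b=b_0+\delta+x$, the error in the predictors is
$$u=Ub-\theta_0=v+e+Ux .$$

Let $\widehat V$ and $\widehat\Omega$ be $V$ and $\Omega$ with $\widehat R$ in place of $\overline R$. Let $\widehat\Xi_i$ be the Jacobian at $u_i=0$ of the map
$$u_i\mapsto\operatorname{diag}\{\sigma(\theta_{0i}+u_i)\}\,\widehat R^{-1}\operatorname{diag}\{\sigma(\theta_{0i}+u_i)\}^{-1}\varepsilon_i .$$
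When $\|u\|_\infty\le1$, Taylor's theorem and (C5) give
$$S(b;\widehat R)=U^T\widehat V\varepsilon-U^T\widehat\Omega u+U^T\widehat\Xi u+U^Tr,\qquad \|r_i\|\le C\|\widehat R^{-1}\|\,\omega_i\|u_i\|^2 .$$

The first three terms are linear in $\widehat R^{-1}$. By expanding in the $m^2$ matrix units, we may apply moment bounds and Lemma 6.1 even though $\widehat R$ depends on the data. None of the random factors below depends on $x$. Note that $r_n^2\le\zeta_n$.

For the first term, (C6) gives
$$\|U^T\widehat V\varepsilon-H\delta\|=O_p(r_n\sqrt{nD})=O_p(n\zeta_n).$$
For the second, $\|u\|\le\sqrt n\{O_p(r_n)+C\|x\|\}$, so
$$\|U^T\widehat\Omega u-H(\delta+x)\|\le\|U^T\Omega e\|+\|U^T(\widehat\Omega-\Omega)u\|\le O_p(n\zeta_n)+o_p(n)\|x\| .$$
For the third, (6.3) and $\|\widehat\Xi e\|=O_p(\sqrt nK^{-d})$ give
$$\|U^T\widehat\Xi u\|\le O_p(n\zeta_n)+o_p(n)\|x\| .$$
For the remainder, we use the Cauchy–Schwarz inequality, Lemma 6.1 and the bound $\|U_ix\|^4\le CD\|x\|^2\|U_ix\|^2$:
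$$\|U^Tr\|\le O_p(1)\Big\|\sum_i\omega_iU_i^TU_i\Big\|^{1/2}\Big(\sum_i\omega_i\|u_i\|^4\Big)^{1/2}\le O_p(n)\big(h+K^{-2d}+\sqrt D\|x\|^2\big).$$

Hence there is a tight sequence $C_n$ such that, whenever $\|u\|_\infty\le1$,
$$\|x+H^{-1}S(b_0+\delta+x;\widehat R)\|\le C_n\zeta_n+o_p(1)\|x\|+C_n\sqrt D\|x\|^2. \tag{6.5}$$

Fix $\Delta>0$. Uniformly over $\|x\|\le\Delta\zeta_n$,
$$\|u\|_\infty\le\|v\|_\infty+CK^{-d}+C\Delta\sqrt D\zeta_n=o_p(1),$$
and the right side of (6.5) is at most $\{C_n+o_p(1)\}\zeta_n$. Given $\epsilon>0$, choose $\Delta$ so that $\limsup P(C_n>\Delta/2)<\epsilon$. For large $n$, with probability at least $1-\epsilon$, the continuous map
$$x\mapsto x+H^{-1}S(b_0+\delta+x;\widehat R)$$
sends the ball $\|x\|\le\Delta\zeta_n$ into itself. Brouwer's theorem gives a fixed point, and hence a root. Take $\widehat b$ to be a root nearest to $b_0+\delta$. The last assertion follows from (6.2). $\square$

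### Proof of Proposition 3.1

Take $\overline R=I$, so that $U^T\varepsilon=U^T\Omega v$. With $e$ as above, put
$$r=\Omega v-\{\mu(\theta_0+e+v)-\mu(\theta_0)\}.$$
Then $S(b;I)=0$ is equation (6.4) with $Z=U$, $x=b$, $x^\circ=b_0+\delta$ and $f=0$. Coordinatewise, $|r|\le C(v^2+|e|)$. By (6.2), $\|r\|_\infty=o_p(1)$ and $\|r\|=O_p(\sqrt n\zeta_n)$. Lemma 6.2 completes the proof. $\square$

### Proof of Lemma 4.1

(i) One of the ratios $\sigma(u)/\sigma(u+t)$ and $\sigma(u+t)/\sigma(u)$ is at most one. Thus $\min(|\Gamma_1|,|\Gamma_2|)\le2\|\phi\|_\infty$, and the two absolute values are equal.

(ii) Put $x=e^{t/2}$ and $z=e^{u+t/2}$. Since $\sigma(u)=e^{u/2}/(1+e^u)$, the product $(1+e^u)(1+e^{u+t})(\Gamma_1+\Gamma_2)$ equals
$$\{y_1-(1-y_1)z/x\}\{\phi_1(1+xz)-\phi_0(x+z)\}+\{y_2-(1-y_2)xz\}\{\phi_2(1+z/x)-\phi_0(1/x+z)\}.$$
This is a quadratic in $z$ whose coefficients are continuous in $(\phi,y_1,y_2,t)$. At $\phi=(\rho,1,1)/(1-\rho^2)$, write it as $(k_0+k_1z+k_2z^2)/(1-\rho^2)$. Expanding gives
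$$\begin{aligned}
k_1&=2(y_1+y_2-1)\{\cosh(t/2)-\rho\},\\
k_0+k_2&=2(y_1+y_2-1)\{1-\rho\cosh(t/2)\},\\
k_0-k_2&=2\{1-\rho\cosh(t/2)-\rho(y_1-y_2)\sinh(t/2)\}.
\end{aligned}$$
Thus $k_1>0$, and (4.1) gives $k_0=k_2>0$. All three coefficients remain positive in a neighborhood, and $z>0$ for every real $u$. $\square$

### Proof of Theorem 3.2

We use the model of Section 4.

*Step 1: The conditions hold.* Conditions (C3) and (C5) are immediate. Condition (C2) follows from the choice of $\eta$, because sine and cosine have Hölder constant at most $2$ for every exponent in $(0,1]$. Each $X_{ij}$ has at most three nonzero entries, all $O(\sqrt p)$ by (4.2). This gives (C1).

We turn to (C4). Norms on polynomials of fixed degree are equivalent. So, with $\mathcal I$ running over the knot intervals, a univariate spline $s_1$ and its total variation satisfy
$$\sum_{\mathcal I}\sup_{\mathcal I}s_1^2\le CK\|s_1\|^2,\qquad \sup|s_1|+\operatorname{TV}(s_1)\le CK\|s_1\| .$$
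Each knot interval contains $O(p/K)$ of the points $g/p$. Hence the first inequality yields
$$p^{-1}\Big\{s(0)^2+\sum_gs(w_g)^2\Big\}\le C\|a\|^2. \tag{6.6}$$
The second inequality and integration by parts give $|\int_0^1s_1(w)\sin(2\pi Tw)\,dw|\le\|s_1\|/4$ once $C_1$ is large.

It follows that, for $W$ uniform on $[0,1]^q$, the second moment matrix of $(B(W)^T,\sin(2\pi TW^{(1)}))$ has eigenvalues in $[1/4,5/4]$. Apply (6.1) to an independent uniform sample of size $n_0$, using $K\log n=o(n)$. This shows that there are points $W_1,\ldots,W_{n_0}$ for which the matrix $Z$ with rows $(B(W_i)^T,\sin(2\pi TW_i^{(1)}))$ has all eigenvalues of $Z^TZ/n_0$ in $[1/8,2]$. We fix such points.

The spline block now contributes a quantity of exact order $\|a\|^2+\beta_3^2$ to $\|Ub\|^2/n$. The strata contribute a quantity of exact order
$$\beta_1^2+\beta_2^2+p^{-1}\sum_g\{s(w_g)+\sqrt p\,\gamma_g\}^2 .$$
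A trap contributes $N/n\asymp1/p$ times the sum of its $m$ squared predictors.

The upper bound in (C4) follows from (6.6) and $\psi^2\le Cp\|b\|^2$. For the lower bound, note that every local coefficient $\gamma$ supplies a term of order $p^{-1}\{s(w)+\sqrt p\,\gamma\}^2$, and that
$$\gamma^2\le2p^{-1}\{s(w)+\sqrt p\,\gamma\}^2+2p^{-1}s(w)^2.$$
Summing and using (6.6) gives $\|b\|^2\le C\|Ub\|^2/n$.

In the remaining steps, $(b,R)$ is any pair with $R\in\mathcal R^+$ and $S(b;R)=0$. All bounds are uniform over such pairs. Constants $C$, including those implicit in $O(\cdot)$, do not depend on $\kappa$.

*Step 2: The traps exert a bounded influence.* The clusters of a given trap share the same predictor vector $\theta$ and variance matrix $A$. Let $\bar Y$ be their average response, and put
$$\mathbf g=A^{1/2}R^{-1}A^{-1/2}\{\bar Y-\mu(\theta)\}.$$
The equations for the local coefficients of the trap say that $\mathbf g$ vanishes outside positions $j,k$, and that $g_j+\chi g_k=0$.

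Let $u=\theta_j$ and $u+t=\chi\theta_k$, so that
$$t=\lambda\psi+(\chi-1)s(0). \tag{6.7}$$
Let $\bar y_1=\bar Y_j$. Let $\bar y_2=\bar Y_k$ if $\chi=1$, and $\bar y_2=1-\bar Y_k$ otherwise. By the symmetry of the logistic function,
$$\bar Y_k-\mu(\theta_k)=\chi\{\bar y_2-\mu(u+t)\},\qquad \sigma(\theta_k)=\sigma(u+t).$$

Since $\mathbf g$ is supported on $\{j,k\}$, rows $j$ and $k$ of the identity $RA^{-1/2}\mathbf g=A^{-1/2}\{\bar Y-\mu(\theta)\}$ involve only the submatrix of $R$ in (4.4). Solving them gives $g_j=\Gamma_1$ and $\chi g_k=\Gamma_2$, evaluated at $(\phi(R),\bar y_1,\bar y_2,u,t)$. Thus
$$\Gamma_1+\Gamma_2=0\quad\text{in every trap}. \tag{6.8}$$
By Lemma 4.1(i), $\|\mathbf g\|\le C$, however far $b$ is from $b_0$.

Let $f_a,f_1,f_2,f_3$ be the total contributions of the traps to the equations for $a,\beta_1,\beta_2,\beta_3$, divided by $\mathbf 1^TR^{-1}\mathbf 1$. By (4.2),
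$$\|f_a\|\le CN\sqrt K\le Cn\sqrt K/p,\qquad |f_1|+|f_2|+|f_3|\le CN/\eta\le C\kappa n\eta. \tag{6.9}$$
In Case A, $f_3=0$.

Outside the traps, all rows of $U_i$ are equal. After the same division, such a cluster contributes
$$U_{i1}\{\mathbf c^TY_i-\mu(U_{i1}^Tb)\},$$
where $\mathbf c^T\mathbf 1=1$ and $\mathbf c$ is bounded on $\mathcal R^+$. The equation for $\gamma_g$ says that these residuals sum to zero over stratum $g$. Since $W$ is constant on a stratum, the strata contribute nothing to the equation for $a$.

*Step 3: The spline block.* Put $x=(a^T,\beta_3)^T$ and $f=(f_a^T,f_3)^T$. The true predictors in this block are exactly $Zx^*$, where $x^*=0$ in Case A and $x^*=(0^T,(1-\iota)\eta)^T$ in Case B. By Step 2,
$$Z^T\{\mu(Zx)-\mu(Zx^*)\}=Z^T\varepsilon^{\mathbf c}+f,\qquad \varepsilon_i^{\mathbf c}=\mathbf c^T\varepsilon_i .$$

Let $A^*=\operatorname{diag}\{\dot\mu(Zx^*)\}$, $\delta^{\mathbf c}=(Z^TA^*Z)^{-1}Z^T\varepsilon^{\mathbf c}$ and $x^\circ=x^*+\delta^{\mathbf c}$. Then $x$ solves (6.4) with
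$$r=A^*Z\delta^{\mathbf c}-\{\mu(Zx^\circ)-\mu(Zx^*)\},\qquad |r|\le C(Z\delta^{\mathbf c})^2 .$$
The vector $\delta^{\mathbf c}$ is linear in $\mathbf c$. Applying (6.2) with design $Z$ to each of the $m$ response coordinates separately gives $\|Z\delta^{\mathbf c}\|_\infty=o_p(1)$ and $\|r\|^2=O_p(K^2/n)$, uniformly in $R$. Variance calculations show, with the same uniformity, that $(B(0)^T,0)\delta^{\mathbf c}=O_p(\sqrt{K/n})$ and that the last coordinate of $\delta^{\mathbf c}$ is $O_p(n^{-1/2})$.

In Case A, $\sqrt K\|f\|/n\le CK/p\to0$. In Case B, $\sqrt K\eta\to0$ because $d>1/2$, and $1/p=O(\eta^2)$. Hence $\|f\|/n\le\{C\kappa+o(1)\}\eta$, and again $\sqrt K\|f\|/n\to0$. Lemma 6.2 and $K=o(n^{2/3})$ now give
$$\|x-x^\circ\|\le O_p(K/n)+C\|f\|/n .$$
Since $\|B(0)\|\le C\sqrt K$, in both cases
$$s(0)=o_p(1). \tag{6.10}$$

In Case B we also obtain $\beta_3=(1-\iota)\eta+O(\kappa\eta)+o_p(\eta)$, because $n^{-1/2}+K/n=o(\eta)$ by (4.2). In other words,
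$$|\psi-\{\nu(R)-\iota\}|\le C\kappa+o_p(1). \tag{6.11}$$

*Step 4: The strata.* We prove (6.11) in Case A. Fix a type $\ell$, and let sums over $g$ run over the strata of that type. Let $\bar Y_g^\pm$ be the averages of $\mathbf c^TY_i$ over the two cells, and put $\xi_g=\bar Y_g^++\bar Y_g^--1$.

By the equation for $\gamma_g$, the two fitted probabilities sum to $1+\xi_g$. In particular, $|\xi_g|<1$. Write these probabilities as $(1+\xi_g\pm F_g)/2$. Their log odds differ by $2\beta_\ell$, so
$$e^{2\beta_\ell}=\frac{(1+F_g)^2-\xi_g^2}{(1-F_g)^2-\xi_g^2},\qquad\text{that is,}\qquad \tanh\beta_\ell=\frac{2F_g}{1+F_g^2-\xi_g^2}.$$
As $|F_g|<1$, it follows that $F_g=F(\beta_\ell,\xi_g^2)$, where
$$F(\beta,z)=\frac{(1-z)\tanh\beta}{1+\{1-(1-z)\tanh^2\beta\}^{1/2}},\qquad 0\le z\le1.$$
This function is nondecreasing in $\beta\in\mathbb R$. Uniformly for $\beta\in[0,2\vartheta]$ and $z\in[0,1]$,
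$$F(\beta,z)=\tanh(\beta/2)-\tfrac12z\sinh\beta+O(z^2).$$

Define
$$\Phi(\beta)=G_\ell^{-1}\sum_g\{F(\beta,\xi_g^2)-(\bar Y_g^+-\bar Y_g^-)\}.$$
The equation for $\beta_\ell$ and (6.9) give
$$\Phi(\beta_\ell)=f_\ell/(\ell MG_\ell)=O(\kappa\eta). \tag{6.12}$$

Now $\xi_g=\mathbf c^TE_g$, where $E_g$ is the sum of the two cell averages of $\varepsilon_i$. The $E_g$ are independent and centered, with covariance matrix $2\dot\mu(\beta_{0\ell})R_0/(\ell M)$ and fourth moments $O(M^{-2})$. Both $G_\ell$ and $M$ diverge. Hence, uniformly in $R$,
$$\frac1{G_\ell}\sum_g\xi_g^2=\frac{2\dot\mu(\beta_{0\ell})\nu(R)}{\ell M}+o_p(M^{-1}),\qquad \frac1{G_\ell}\sum_g\xi_g^4=o_p(M^{-1}),$$
$$\frac1{G_\ell}\sum_g(\bar Y_g^+-\bar Y_g^-)=\tanh(\beta_{0\ell}/2)+O_p(n^{-1/2}).$$
Since $\eta\asymp1/M$ and $n^{-1/2}=o(\eta)$, uniformly for $\beta\in[0,2\vartheta]$,
$$\Phi(\beta)=\tanh(\beta/2)-\tanh(\beta_{0\ell}/2)-\frac{\dot\mu(\beta_{0\ell})\nu(R)\sinh\beta}{\ell M}+o_p(\eta). \tag{6.13}$$

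Thus $\Phi(0)$ has a negative limit and $\Phi(2\vartheta)$ has a positive limit. Monotonicity and (6.12) force $\beta_\ell\in(0,2\vartheta)$ with probability tending to one. Then (6.13) gives $\beta_\ell-\beta_{0\ell}=O_p(\eta)$. The derivative of $\tanh(\beta/2)$ is $2\dot\mu(\beta)$, and $\beta_{0\ell}\to\vartheta$. Using (6.13) once more,
$$\beta_\ell-\beta_{0\ell}=\frac{\nu(R)\sinh\vartheta}{2\ell M}+O(\kappa\eta)+o_p(\eta).$$
Subtracting the case $\ell=2$ from the case $\ell=1$ and dividing by $\eta=\sinh(\vartheta)/(4M)$ proves (6.11).

*Step 5: The contradiction.* Take a trap whose ball contains $R$. By (4.3), (4.5), (6.7), (6.10) and (6.11),
$$|t-t^*|\le\epsilon^*/3+C\kappa+o_p(1).$$
Choose $\kappa$ so that $C\kappa<\epsilon^*/3$ for each of the $L$ traps. Since $N\to\infty$, the averages $(\bar y_1,\bar y_2)$ of every trap converge in probability to its values $(y_1,y_2)$ in (4.3).

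Hence there is an event, not depending on $(b,R)$ and of probability tending to one, on which any root puts $(\phi(R),\bar y_1,\bar y_2,t)$ in the neighborhood given by Lemma 4.1(ii). There $\Gamma_1+\Gamma_2>0$ for every $u$, which contradicts (6.8). On this event no root exists for any $R\in\mathcal R^+$. $\square$
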